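# The Message Complexity of Submodular Maximization Without a Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ networked agents must select one element so as to maximize a monotone submodular utility of curvature at most $c$. We ask how many messages they need to come within $\varepsilon$ of the factor $1-c/e$ when no server is available. On a path the answer is $\frac{c}{2e\varepsilon}+O(1)$ per agent, exponentially more than with a server. The lower bound covers all randomized, event-triggered protocols, with unlimited computation and arbitrary messages of polynomial length. For every sequence of networks, we determine the coefficient of $1/\varepsilon$ within a factor of eight, through a packing density that measures how much of the network is one-dimensional. The upper bound comes from a token algorithm, *RSG* (Reservoir Sweep Greedy). It uses $O((c/\varepsilon)^{1/D})$ messages per agent on a $D$-dimensional grid and $O(\log^2(c/\varepsilon))$ on an expander. In contrast, a transmission schedule fixed in advance needs $\Omega(c/\varepsilon)$ messages per agent on every large network.

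## I. Introduction

Sensor placement, exemplar selection and many other coordination tasks ask a team to solve

$$\max\{f(\mathcal S):\ |\mathcal S\cap\mathcal P_i|\le 1\ \text{ for all } i\in[N]\},\tag{1}$$

where $f$ is monotone submodular and agent $i$ alone holds the data describing $\mathcal P_i$. Sequential Greedy (SG) visits each agent once and guarantees half of the optimum [2]. Continuous Greedy (CG) guarantees $1-1/e$ [3]. For curvature $c$, the best factor attainable with polynomially many evaluations is $1-c/e$ [4]. The algorithms behind these stronger guarantees consult each agent many times.

Rostami and Kia [1] study the resulting communication cost when a server relays all data, and reduce it by a threshold rule. They name two directions for further work: fully decentralized networks, and activation planned in advance. Both lead to the question of how much communication a near-optimal guarantee requires, whichever algorithm is used.

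*Statement of contribution*: We prove three results on the factor $1-c/e-\varepsilon$.

1. *An algorithm.* RSG makes about $c/(2e\varepsilon)$ sweeps, but sweep $k$ visits only a random $1/k$ fraction of the agents. Skipping the others costs nothing in the guarantee. On grids of dimension at least two and on expanders, it breaks the $1/\varepsilon$ rate in messages per agent.
2. *A lower bound for all protocols on all networks.* On paths it is tight up to four messages per link. Together with RSG, it identifies exactly which sequences of networks need order $1/\varepsilon$ messages per agent.
3. *A lower bound for planned schedules.* These need order $1/\varepsilon$ messages per agent on every large network, even with a server.

*Related work*: Decentralized versions of CG appear in [5], [6]. Greedy methods under limited communication are studied in [7]–[9].

Two earlier methods are closest to RSG. Repeated greedy sweeps [10] can be run on any network with $O(N/\varepsilon)$ messages. Their factor $1-(1+1/p)^{-p}$ after $p$ sweeps also appears in streaming [11]. The Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [12] makes only $N\ln(1/\varepsilon)$ expected swaps. However, it needs each next agent to be uniformly random, so a swap can cost a trip across the network. RSG borrows their scaled integral solution and shows that the agents can be visited in an order chosen for short travel. We also use the distorted weights of [13] and master tours as in a priori routing [14].

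The closest lower bounds are the one-way bound of $1/2$ in [15] and the $\Omega(1/\varepsilon)$-pass streaming bound of Hajiaghayi, Mittal and Monemizadeh [16]. The latter also uses nested instances in which later data reveal which earlier data matter. Both concern a cardinality constraint and a prescribed order of access. A network protocol can instead reverse direction, act in many places at once, and spend its messages where the data suggest. Our proof must handle all of these. One level of our instance resembles the staircase instances of online allocation [17], and our information argument is a form of round elimination, as in [18].

## II. Problem Definition

The ground set is the disjoint union of $\mathcal P_1,\dots,\mathcal P_N$, each of size $m$. Every element has a $d$-bit embedding, initially known only to its owner. A public rule computes $f(\mathcal S)$ from the embeddings of $\mathcal S$.

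For a set function $h$, write $h(a\mid\mathcal S)=h(\mathcal S\cup\{a\})-h(\mathcal S)$. We assume that $f$ is monotone and submodular with $f(\emptyset)=0$. Its curvature is at most a known $c\in(0,1]$, meaning that

$$f(a\mid \mathcal S)\ge(1-c)f(\{a\})\qquad\text{for all } a\notin\mathcal S .$$

The case $c=1$ imposes no restriction. We denote the value of (1) by $\mathrm{OPT}$.

The function $\rho(b)=(1+1/b)^{-b}$ is convex and decreasing, and $\rho(b)=\frac1e+\frac1{2eb}+O(b^{-2})$. For $0<\varepsilon\le c/10$, define the real number $p_\varepsilon>1$ by

$$1-c\rho(p_\varepsilon)=1-\frac ce-\varepsilon,\qquad\text{so that}\qquad p_\varepsilon=\frac{c}{2e\varepsilon}+O(1).\tag{2}$$

### A. Decentralized Realization

The agents are the vertices of a connected undirected graph $\mathcal G$, known to all. A server is the special case of a vertex adjacent to all the others.

Time is slotted. In each slot, an agent decides whether to transmit on each of its links, and what to send. It may use its own embeddings, shared random bits, and everything received in earlier slots. Computation and silence are free. After the last slot, each agent names one of its elements.

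A protocol has *width* $B$ if every message, including its time stamp, is encoded in $B$ bits. We allow any width polynomial in $N$, $d$ and $\log m$, and the polynomial may depend on $c$ and $\varepsilon$. Some limit is necessary, since otherwise one message could carry a whole data set.

Let $C(\mathcal G,\varepsilon)$ be the infimum of the worst-case expected number of messages, over protocols that guarantee $\mathbb E f(\mathcal S)\ge(1-c/e-\varepsilon)\mathrm{OPT}$ on all instances.

The network enters our bounds through its *packing length* at an integer scale $r\ge1$:

$$\Lambda_{\mathcal G}(r)=r\cdot\max\{|\mathcal Z|:\ \mathcal Z\subseteq[N]\text{ has pairwise distances at least }2r\}.\tag{3}$$

On a large path, $\Lambda_{\mathcal G}(r)/N$ stays bounded away from zero as $r$ grows. On a large $D$-dimensional grid it is of order $r^{1-D}$.

## III. Proposed Algorithm and Theoretical Guarantees

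*Token.* RSG circulates one token, which stores an element $a_i$, its embedding and a weight $w_i\in[0,1]$ for each agent. Let $\mathcal R$ contain each $a_i$ independently with probability $w_i$, and let $\mathcal R_{-i}=\mathcal R\setminus\{a_i\}$. Put

$$\ell(\mathcal S)=(1-c)\sum_{a\in\mathcal S}f(\{a\}),\qquad g=f-\ell,\qquad \omega_k=(1+1/p)^{k-1-p}.$$

By the curvature bound, $g$ is monotone and submodular.

*Order of a sweep.* Given a scale $r$, take a set $\mathcal Z$ of centers attaining (3), and assign each agent to a nearest center. Call two centers adjacent if a link joins their cells. Traverse a spanning tree of the centers depth first, starting from the cell that holds the token. List the agents cell by cell, in order of first visit.

**Algorithm 1: RSG with $p$ sweeps and scales $r_1,\dots,r_p$**

1. Set $w_i\leftarrow0$ for all $i$.
2. For $k=1,\dots,p$, list the agents at scale $r_k$. For each agent $i$ in that order:
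   - **[Token holder]** Set $w_i\leftarrow k/p$ and toss a fresh coin with success probability $1/k$. On success, route the token to $i$ along a shortest path.
   - **[Agent $i$, on success only]** Replace $a_i$ by
   $$b_i\in\arg\max_{b\in\mathcal P_i}\ \bigl\{\omega_k\,\mathbb E\,g(b\mid\mathcal R_{-i})+\ell(\{b\})\bigr\}.$$
3. Each agent names the last element it placed in the token.

The first sweep visits everyone. No rounding or final broadcast is needed. As in [1], the analysis uses exact expectations, which the agent can compute from the token and its own data.

### A. Performance Guarantee of RSG

**Theorem III.1 (Performance).** RSG returns a feasible set with
$$\mathbb E f(\mathcal S)\ge(1-c\rho(p))\,\mathrm{OPT}.$$
This holds for any orders of the sweeps, provided each is chosen before the coins of its sweep are tossed.

Appendix A contains the proof.

*Remark 1 (Larger budgets).* If agent $i$ may select $\kappa_i$ elements, treat each admissible subset as one choice. The proof and the message count are unchanged, although the local maximization becomes more expensive.

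### B. Communication Efficiency

**Lemma III.1 (Cost of RSG).** The expected number of messages is at most
$$\sum_{k=1}^p\Bigl(8\Lambda_{\mathcal G}(r_k)+\frac{4r_kN}{k}\Bigr).\tag{4}$$
Each message carries at most $N$ embeddings. In expectation, at most $N(1+\ln p)$ distinct embeddings ever leave their owners.

*Proof.* Fix a sweep $k$ and let $r=r_k$. Since $\mathcal Z$ is maximal, every agent is within distance $2r-1$ of its center. Adjacent centers are therefore within distance $4r$. Reaching the first center and traversing the tree takes at most $2r+8r(|\mathcal Z|-1)\le8\Lambda_{\mathcal G}(r)$ hops. Each success adds a round trip of at most $4r$ hops, and shortest-path routing can only shorten this walk. The sweep has $N/k$ expected successes, each releasing at most one embedding. ∎

Our main lower bound shows that no protocol avoids the first term of (4) at large scales.

**Theorem III.2 (Lower bound for all protocols).** There is an $r_0=\exp(\mathrm{poly}(1/\varepsilon))$ such that, for every network $\mathcal G$ and every $r$ with $r_0\le r\le\operatorname{diam}\mathcal G$,
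$$C(\mathcal G,\varepsilon)\ge(p_\varepsilon-3)\,\Lambda_{\mathcal G}(r).$$

The proof is in Appendix B. For $c=1$, the hard utilities are coverage functions, that is, facility-location objectives with binary similarities. The two bounds combine as follows.

**Theorem III.3 (Characterization).**

(a) For a path with $N>r_0$ agents,
$$p_\varepsilon-3\ \le\ \frac{C(\mathcal G,\varepsilon)}{N-1}\ \le\ \lceil p_\varepsilon\rceil .$$

(b) For any sequence of networks $\mathcal G_N$ with $N\to\infty$, put
$$\lambda=\inf_{r\ge1}\limsup_N\frac{\Lambda_{\mathcal G_N}(r)}N,\qquad b(\varepsilon)=\limsup_N\frac{C(\mathcal G_N,\varepsilon)}N .$$
Then, as $\varepsilon\to0$,
$$(\lambda-o(1))\frac{c}{2e\varepsilon}\ \le\ b(\varepsilon)\ \le\ (8\lambda+o(1))\frac{c}{2e\varepsilon}.$$
In particular, $b(\varepsilon)=\Theta(1/\varepsilon)$ if $\lambda>0$, and $b(\varepsilon)=o(1/\varepsilon)$ if $\lambda=0$.

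*Proof.* (a) Apply Theorem III.2 with $r=N-1$. For the upper bound, run $\lceil p_\varepsilon\rceil$ sweeps in alternating directions along the path.

(b) If $\operatorname{diam}\mathcal G_N<r_0$, then $\Lambda_{\mathcal G_N}(r_0)=r_0=o(N)$. Otherwise Theorem III.2 applies with $r=r_0$. Hence $b(\varepsilon)\ge(p_\varepsilon-3)\lambda$. Conversely, (4) with a fixed scale $r$ and $p=\lceil p_\varepsilon\rceil$ gives
$$b(\varepsilon)\le8p\limsup_N\frac{\Lambda_{\mathcal G_N}(r)}{N}+4r(1+\ln p).$$
Divide by $p$, let $\varepsilon\to0$, and take the infimum over $r$. ∎

Call a protocol *planned* if the senders, receivers and slots of its messages depend only on $\mathcal G$, $c$ and $\varepsilon$. The contents may depend on the data and on random bits.

**Theorem III.4 (Planned schedules).** There is an $N_0=N_0(c,\varepsilon)$ with the following property. On any network, in any planned protocol with factor $1-c/e-\varepsilon$, all but at most $N_0$ agents send at least $p_\varepsilon-1$ messages.

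This is also proved in Appendix B.

*Remark 2 (Comparison with CG and ATCG).* The server-assisted CG and ATCG protocols of [1] contact every agent in every iteration. They are planned once an uploaded embedding is sent together with that iteration's update. For large teams, no change to their thresholds or local rules can therefore bring the number of iterations below $\frac{c}{2e\varepsilon}-O(1)$ while guaranteeing $1-c/e-\varepsilon$. The order of Theorem III.4 is tight: sending the RSG token around a spanning tree in each sweep is a planned protocol with at most $2N\lceil p_\varepsilon\rceil$ messages.

## IV. Evaluation on Standard Networks

Let $V(r)$ be the minimum, over agents, of the number of agents at distance less than $r$. These balls are disjoint around the centers in (3), so $\Lambda_{\mathcal G}(r)\le rN/V(r)$. Suppose $N\ge\lceil p_\varepsilon\rceil$, and let $r_k$ be the least $r$ with $V(r)\ge k$. Then (4) gives

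$$C(\mathcal G,\varepsilon)\le12N\sum_{k=1}^{\lceil p_\varepsilon\rceil}\frac{r_k}{k}.\tag{5}$$

A $D$-dimensional grid with equal sides has $r_k\le Dk^{1/D}+1$. Bounded-degree expanders and complete binary trees have $r_k=O(\log 2k)$. A network with a server has $r_k\le3$. For large $N$ we obtain the following.

| Network | Messages per agent | With a planned schedule |
|---|---|---|
| Path | $\frac{c}{2e\varepsilon}+O(1)$ | $\frac{c}{2e\varepsilon}+O(1)$ |
| Ring, or grid strip of fixed width | $\Theta(c/\varepsilon)$ | $\Theta(c/\varepsilon)$ |
| Grid of fixed dimension $D$ | $O((c/\varepsilon)^{1/D})$ | $\Theta(c/\varepsilon)$ |
| Expander, or complete binary tree | $O(\log^2(c/\varepsilon))$ | $\Theta(c/\varepsilon)$ |
| Server | $O(\log(c/\varepsilon))$ | $\Theta(c/\varepsilon)$ |

For $c=1$, the logarithmic bound in the last row recovers the rate of [12].

## V. Conclusion

The cost of doing without a server depends on the geometry of the network. Order $1/\varepsilon$ messages per agent are necessary exactly when the packing density $\lambda$ is positive. Elsewhere, random participation gives a saving that no planned schedule can match.

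Three limitations remain. When $\lambda=0$, we do not prove that (5) is tight, so the optimal exponent for the square grid is open. The lower bounds need large networks and large local ground sets. Finally, we count messages rather than bits.

## Appendix A. Proof of Theorem III.1

Let $\mathcal O=\{o_1,\dots,o_N\}$ be optimal, with $o_i\in\mathcal P_i$. For any set function $h$ and any state of the token,
$$\mathbb E\,h(\mathcal R)=\mathbb E\,h(\mathcal R_{-i})+w_i\,\mathbb E\,h(a_i\mid\mathcal R_{-i}).$$

Consider the moment at which sweep $k$ processes $i$, and define $b_i$ whether or not the coin succeeds. The expected new weight of the old element is $(1-\frac1k)\frac kp=\frac{k-1}p$, which equals its old weight. The expected weight given to $b_i$ is $\frac1k\cdot\frac kp=\frac1p$. Hence, given the past,

$$\text{the expected change in }\mathbb E\,h(\mathcal R)\text{ is }\tfrac1p\,\mathbb E\,h(b_i\mid\mathcal R_{-i}).\tag{A.1}$$

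Let $\mathcal R^k$ be the random set at the end of sweep $k$. From now on, expectations also include the algorithm's coins.

Each function $g(o_j\mid\cdot)$ is nonincreasing under inclusion. By (A.1), its expected value never increases during the run. Thus, when sweep $k$ processes $i$,
$$\mathbb E\,g(o_i\mid\mathcal R_{-i})\ge\mathbb E\,g(o_i\mid\mathcal R)\ge\mathbb E\,g(o_i\mid\mathcal R^k).$$

Write $G_k=\mathbb E\,g(\mathcal R^k)$ and $\ell_k=\mathbb E\,\ell(\mathcal R^k)$. Apply (A.1) to $h=\omega_kg+\ell$, compare $b_i$ with $o_i$, and sum over $i$. Since $\sum_ig(o_i\mid\mathcal A)\ge g(\mathcal O)-g(\mathcal A)$ for every set $\mathcal A$, we get
$$\omega_k(G_k-G_{k-1})+\ell_k-\ell_{k-1}\ge\frac{\omega_k}{p}\bigl(g(\mathcal O)-G_k\bigr)+\frac{\ell(\mathcal O)}p .$$
As $\omega_{k+1}=\omega_k(1+1/p)$, this reads
$$\omega_{k+1}G_k-\omega_kG_{k-1}+\ell_k-\ell_{k-1}\ge(\omega_{k+1}-\omega_k)\,g(\mathcal O)+\frac{\ell(\mathcal O)}p .$$

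Sum over $k$, using $G_0=\ell_0=0$, $\omega_1=\rho(p)$ and $\omega_{p+1}=1$. All final weights equal one, so
$$\mathbb E f(\mathcal S)=G_p+\ell_p\ge f(\mathcal O)-\rho(p)\,g(\mathcal O).$$
Submodularity gives $\ell(\mathcal O)\ge(1-c)f(\mathcal O)$, and hence $g(\mathcal O)\le cf(\mathcal O)$. ∎

## Appendix B. Proofs of the Lower Bounds

Each agent's optimal element is hidden behind $H$ layers of decoys. We show that a selection reaching $b$ layers on average has value at most about $1-c\rho(b)$. We then show that passing a layer requires information from a prescribed side. Alternating these sides forces messages to travel back and forth.

### B.1 The Hard Instances

Fix integers $n,H\ge1$ and $L,M\ge2$. Set
$$q=L^{-1/2},\qquad\theta=\frac1{1+(L-1)q},\qquad m=M^H .$$

There are $A=nL^H$ *active* agents, with addresses $j=(j_0,\dots,j_H)\in[n]\times[L]^H$. We place them in the network in Section B.5. The *$k$-block* of $j$ consists of the addresses that agree with $j$ in coordinates $0,\dots,k$.

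The embedding of an element $a$ is a subset $Y_a$ of $d$ points, and
$$f(\mathcal S)=\frac cd\Bigl|\bigcup_{a\in\mathcal S}Y_a\Bigr|+\frac{1-c}d\sum_{a\in\mathcal S}|Y_a| .$$
This function is monotone and submodular, with curvature at most $c$. Inactive agents hold only empty sets.

*Labels.* Each point independently receives a label, consisting of a uniform $J_0\in[n]$ and $H$ independent intervals $[s_k,J_k]$. Their law is
$$\Pr[s_k=1]=\theta,\qquad\Pr[s_k=t]=q\theta\quad(2\le t\le L),$$
$$\Pr[J_k-s_k=u\mid s_k]=q(1-q)^u\quad(u\ge0).$$

Let $\nu$ be geometric, with $\Pr[\nu=u]=q(1-q)^{u-1}$ for $u\ge1$. Summing a geometric series gives the following for every $t\in[L]$.

**(I)** $\Pr[s_k\le t\le J_k]=\theta$ and $\Pr[J_k=t]=q\theta\le1/L$. Given $s_k\le t\le J_k$, the endpoints $s_k$ and $J_k$ are independent, and $s_k$ is distributed as $\max\{1,t+1-\nu\}$.

A point is *owned* if $J=(J_0,\dots,J_H)$ is an address. It fails to be owned with probability at most $H(1-Lq\theta)\le H\theta\le Hq$.

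For each address $j$, define nested sets of points $\mathcal U_1(j)\supseteq\dots\supseteq\mathcal U_{H+1}(j)$ by
$$\mathcal U_k(j)=\{J_0=j_0,\dots,J_{k-1}=j_{k-1},\ s_k\le j_k\le J_k\}\quad(k\le H),$$
$$\mathcal U_{H+1}(j)=\{J=j\}.$$
A point of $\mathcal U_k(j)$ lies in $\mathcal U_{k+1}(j)$ with probability $\gamma_k$, where $\gamma_k=q\theta$ for $k<H$ and $\gamma_H=q$.

*Inputs.* Agent $j$ is assigned an independent uniform secret $v^*(j)\in[M]^H$, which it is not told. Its input $X_j$ is an $M$-ary tree of sets of height $H$:

- The root holds $\mathcal U_1(j)$.
- The node at depth $k$ on the path to $v^*(j)$ holds $\mathcal U_{k+1}(j)$.
- Every other node at depth $k$ keeps each point of its parent independently with probability $\gamma_k$.

The elements of the agent are the leaves. Showing it the internal nodes can only help a protocol.

The *type* of a leaf is one plus the length of its common prefix with $v^*(j)$. Given the secrets, every leaf contains a given point with probability $(q\theta)^H/n\le1/A$. The leaves of type $H+1$, one per active agent, partition the owned points.

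### B.2 The Value of a Selection

Fix the secrets and one leaf for each active agent. Call $l\in[H+1]$ *reached at $j$* if some agent in the $(l-1)$-block of $j$ has selected a leaf of type at least $l$. The *depth* $\beta$ of the selection is the average, over addresses $j$, of the number of values reached at $j$.

**Lemma B.1.** A fixed selection of depth $\beta$ covers a given point with probability at most $1-\rho(\beta)+\beta/H+2Hq$.

*Proof.* Let $\psi(y,z)=z\ln(1+y/z)$, with $\psi(y,0)=0$. On the nonnegative quadrant, $\psi$ is concave, nondecreasing in each variable, and homogeneous of degree one. It is therefore superadditive.

For $k\in[H+1]$ and a $(k-1)$-block $\mathcal B$, define:

- $y$, the fraction of agents in $\mathcal B$ whose selected type lies in $[k,H]$;
- $z$, the average over $j\in\mathcal B$ of the number of values in $[k,H]$ reached at $j$;
- $\Gamma(\mathcal B)$, the probability, given $J\in\mathcal B$, that no selected leaf with type in $[k,H]$ contains the point.

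We prove by downward induction on $k$ that
$$\Gamma(\mathcal B)\ge e^{-\psi(y,z)}-(H+1-k)q.\tag{B.1}$$
For $k=H+1$, both sides equal one.

Let $k\le H$. Let $\mathcal B_1,\dots,\mathcal B_L$ be the $k$-blocks inside $\mathcal B$, indexed by coordinate $k$, with parameters $(y_t,z_t)$. Let $x_t$ be the fraction of $\mathcal B_t$ that selects type $k$, and put $x_t=0$ for $t\le0$. Bars denote averages over $t\in[L]$.

Condition on a label with $J\in\mathcal B$. The selected leaves then contain the point independently. A type-$k$ leaf can contain it only if its agent lies in some $\mathcal B_t$ with $s_k\le t\le J_k$. In that case it does so with probability $\gamma_k\cdots\gamma_H\le qL^{k-H}$. Since $|\mathcal B_t|=L^{H-k}$, Bernoulli's inequality shows that all type-$k$ leaves of $\mathcal B_t$ miss the point with probability at least $(1-q)^{x_t}$.

Given only $J\in\mathcal B$, the coordinate $J_k$ is uniform on $[L]$. By (I) and the independence of the intervals,
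$$\Gamma(\mathcal B)\ge\mathbb E_\nu\,\frac1L\sum_{t=1}^L(1-q)^{x_t+x_{t-1}+\dots+x_{t+1-\nu}}\;\Gamma(\mathcal B_t).$$
The exponents average to at most $\nu\bar x$. The induction hypothesis, the arithmetic–geometric mean inequality and the concavity of $\psi$ give
$$\Gamma(\mathcal B)\ge\mathbb E\bigl[(1-q)^{\nu\bar x}\bigr]\,e^{-\psi(\bar y,\bar z)}-(H-k)q .$$

Generate $\nu$ from a uniform $\xi\in(0,1]$ by $(1-q)^\nu<\xi\le(1-q)^{\nu-1}$. Then $(1-q)^\nu\ge(1-q)\xi$, so
$$\mathbb E\bigl[(1-q)^{\nu\bar x}\bigr]\ge\frac{(1-q)^{1+\bar x}}{1+\bar x}\ge\frac1{1+\bar x}-q .$$

Let $\iota\in\{0,1\}$ indicate whether $k$ is reached in $\mathcal B$. If $\iota=0$ then $\bar x=0$, so in both cases $\ln(1+\bar x)=\psi(\bar x,\iota)$. Since $y=\bar x+\bar y$ and $z=\iota+\bar z$, superadditivity proves (B.1).

Average (B.1) over the $0$-blocks, using the convexity of $e^{-\psi}$. An owned point escapes all selected leaves of type at most $H$ with probability at least $e^{-\psi(1,\beta)}-Hq=\rho(\beta)-Hq$.

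At an agent that selects type $H+1$, all $H+1$ values are reached. There are thus at most $A\beta/H$ such agents, and their leaves cover the point with probability at most $\beta/H$. Unowned points add at most $Hq$. ∎

### B.3 Patterns and Levels

Fix the shared random bits of a protocol of width $B$. We may assume $B\ge\log_2m$.

The *steps* of an execution are its messages, listed by slot with a fixed rule for ties, followed by the $N$ final decisions. The agent of a message is its sender. The *output* of a step is the time-stamped message or the name chosen. The *pattern* of the execution records the sequence of senders and receivers, and which messages share a slot. It omits contents and time stamps. Hence the number of patterns with at most $T$ steps is bounded in terms of $N$ and $T$ alone.

Given a pattern, let $\prec$ be the transitive closure of two relations between steps $t'$ and $t$:

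- $t'$ is an earlier step of the agent of $t$;
- $t'$ is a message to the agent of $t$, sent in an earlier slot.

Decisions count as later than all slots.

There are functions $\phi_t$ such that, in every execution with this pattern,
$$\text{output of }t=\phi_t\bigl(\text{input of its agent},\ \text{outputs of the steps }t'\prec t\bigr).\tag{B.2}$$
Indeed, the agent can replay its program with the stamped messages addressed to it among those steps, and no others. It reports the message of the prescribed rank on the prescribed link, or its decision. If the replay produces no such output, it reports a default string. The recursion (B.2) is thus defined on all instances. It agrees with the true execution whenever that execution has the given pattern.

We assign *levels* to the steps of active agents, in order. A step of agent $j'$ with level $k'$ *opens* $k\in[H]$ for $j$ if $j'$ lies in the $(k-1)$-block of $j$ and either
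$$j'_k>j_k\ \text{ and }\ k'\ge k,\qquad\text{or}\qquad j'_k=j_k\ \text{ and }\ k'>k .\tag{B.3}$$
The level of a step $t$ of $j$ is the least $k\in[H]$ that no step $t'\prec t$ opens for $j$. It is $H+1$ if there is no such $k$. Levels depend only on the pattern.

**Lemma B.2.** Let $k\in[H]$. Suppose a step $t$ of an agent in the $k$-block of $j$ has level greater than $k$. Then there are steps $u_1\prec\dots\prec u_k\prec t$ such that the agent of $u_l$ lies in the $(l-1)$-block of $j$ and has coordinate $l$ greater than $j_l$.

*Proof.* Among the steps $t^*\preceq t$ that belong to the $k$-block of $j$ and have level greater than $k$, take the earliest. Some $u_k\prec t^*$ opens $k$ for the agent of $t^*$. The second case of (B.3) would contradict the choice of $t^*$, so the first case holds. Thus $u_k$ has the required address and has level greater than $k-1$. If $k>1$, apply the same argument to $u_k$ with $k-1$. ∎

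### B.4 No Agent Exceeds Its Level

**Lemma B.3.** Fix a pattern with at most $T$ steps, and run (B.2) on the random instance. Put $\Delta=T\ln(2^BM)$. The probability that some active agent names a leaf whose type exceeds the level of its decision is at most
$$\frac{T+N}M+T\sqrt{\frac{2\Delta}M}.$$

*Proof.* For $k\in[H+1]$, let $W_j^k$ consist of $\mathcal U_1(j),\dots,\mathcal U_k(j)$ and the first $k-1$ symbols of $v^*(j)$. Put $W_j=W_j^{H+1}$. We first establish two facts, for $k\le H$.

*Fact 1. Reweight the conditional law given $W_j^k$ by a function of $X_j$ with values in $[e^{-\Delta},1]$. Then the law of $W_j$ changes by at most $\sqrt{\Delta/(2M)}$ in total variation.*

Given $W_j^k$, the deeper sets on the secret path arise by independent thinning with probabilities $\gamma_k,\dots,\gamma_H$, exactly as on any other path. So $X_j$ is independent of the remaining secret symbols. Moreover, the $M$ child subtrees of the known node at depth $k-1$ are independent.

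The reweighted law has relative entropy at most $\Delta$ with respect to the original. Relative entropy with respect to a product measure is superadditive, so the relative entropies of the $M$ subtrees sum to at most $\Delta$. The remaining secret symbols stay uniform and independent of $X_j$. These symbols and the subtree they select determine $W_j$. Pinsker's and Jensen's inequalities now give Fact 1.

*Fact 2. Let a step $t$ of $j$ have level $k$. Given $W_j^k$, the variable $W_j$ is independent of the family of all $W_{j'}^{k'}$, where $(j',k')$ ranges over the agents and levels of the active steps $t'\prec t$.*

Consider a point of $\mathcal U_k(j)$ and a set $\mathcal U_l(j')$ with $l\le k'$.

- If $l<k$, membership depends only on $J_0$ and the first $k-1$ intervals.
- If $l\ge k$ and $j'$ is outside the $(k-1)$-block of $j$, the point is not a member.
- If $l\ge k$ and $j'$ is inside that block, the failure of (B.3) leaves three cases. If $j'_k=j_k$ and $l=k$, the point is a member. If $j'_k<j_k$ and $l>k$, it is not. If $j'_k<j_k$ and $l=k$, it is a member exactly when $s_k\le j'_k$.

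All these memberships are therefore determined by $J_0$, the first $k-1$ intervals and $s_k$. Membership in the deeper sets of $j$ is determined by $J_k$ and the later intervals. By (I), these two groups of variables are independent for a point of $\mathcal U_k(j)$.

A point outside $\mathcal U_k(j)$ lies in no deeper set of $j$, and different points remain independent. Finally, earlier steps of $j$ have level at most $k$, so the family contains none of the remaining symbols of $v^*(j)$. This proves Fact 2.

*Adding noise.* Replace each output, independently with probability $1/M$, by a uniform $B$-bit string. This changes the run with probability at most $T/M$.

For a sequence $\pi$ of initial outputs, let $\mathcal L_j(X_j;\pi)$ be the product, over the steps of $j$ in $\pi$, of the probability of the recorded output given $X_j$ and the preceding outputs. It lies in $[e^{-\Delta},1]$.

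Given all labels and secrets, the inputs are independent, and the law of $X_j$ depends only on $W_j$. The likelihood of $\pi$ factors over agents. Hence, given also $\pi$, the next step $t$, taken by $j$, has output law $\kappa_t^{H+1}$, where
$$\kappa_t^{k}(y)=\frac{\mathbb E[\mathcal L_j(X_j;\pi,y)\mid W_j^k]}{\mathbb E[\mathcal L_j(X_j;\pi)\mid W_j^k]} .$$
These laws depend on $\pi$ only through the steps $t'\prec t$.

*An ideal process.* Draw the labels and secrets as before, but draw the output of each step of level $k$ from $\kappa_t^k$. Steps of inactive agents are unchanged.

Consider a step $t$ of $j$ with level $k\le H$. In the ideal process, the outputs of the steps $t'\prec t$ are generated from the family in Fact 2 and fresh randomness. Given these outputs and $W_j^k$, the variable $W_j$ therefore still has its prior law $\mathsf P=\Pr[\,\cdot\mid W_j^k]$.

Let $Q$ be the law of $(W_j,y)$ proportional to $\mathsf P(W_j)\,\mathbb E[\mathcal L_j(X_j;\pi,y)\mid W_j]$. Then
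$$Q(y\mid W_j)=\kappa_t^{H+1}(y),\qquad Q(y)=\kappa_t^k(y).$$
By Fact 1, the marginal $Q(W_j)$ and every conditional $Q(W_j\mid y)$ lie within $\sqrt{\Delta/(2M)}$ of $\mathsf P$. Hence both joint laws $\mathsf P(W_j)Q(y\mid W_j)$ and $\mathsf P(W_j)Q(y)$ lie within that distance of $Q$. The expected distance between $\kappa_t^{H+1}$ and $\kappa_t^k$ is thus at most $\sqrt{2\Delta/M}$. Coupling step by step, the noisy and ideal processes differ with probability at most $T\sqrt{2\Delta/M}$.

In the ideal process, a decision of level $k\le H$ is independent of the $k$th symbol of $v^*(j)$. It names a leaf of type greater than $k$ with probability at most $1/M$. A union bound over agents completes the proof. ∎

**Lemma B.4.** Fix a network, the parameters $n,H,L$, and a placement of the active agents. Consider a protocol of polynomial width whose expected number of messages is bounded uniformly over instances. Let $Z\ge1$ be a function of the pattern such that $\beta\le Z$ whenever no decision exceeds its level. If $\mathbb EZ\le b$ on all instances, then the approximation factor of the protocol is at most
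$$1-c\rho(b)+b/H+3Hq .$$

*Proof.* Fix $\delta\in(0,1)$ and let $d=\lceil N^3\delta^{-2}\ln(2m/\delta)\rceil$. We discard three events, each of probability at most $\delta$.

1. *Some selection has a value more than $\delta$ from its mean given the secrets.* Each value is an average of $d$ independent variables in $[0,N]$, and there are at most $m^N$ selections. Hoeffding's inequality gives the bound.
2. *There are more than $T$ steps.* By Markov's inequality, a suitable $T$ exists that does not depend on $M$.
3. *There are at most $T$ steps, and some decision exceeds its level.* For each value of the shared random bits, sum Lemma B.3 over the patterns with at most $T$ steps. Their number does not depend on $M$, and $B$ is polynomial in $\log M$. The sum is therefore at most $\delta$ for large $M$.

Outside these events, the leaves of type $H+1$ show that $\mathrm{OPT}\ge1-Hq-\delta$. The additive part of $f$ has mean at most $1-c$, so Lemma B.1 gives
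$$f(\mathcal S)\le1-c\rho(Z)+Z/H+2Hq+\delta .$$

Interpret $0/0$ as $1$. Since $f(\mathcal S)\le\mathrm{OPT}$, we have $f(\mathcal S)/\mathrm{OPT}\le f(\mathcal S)+\max\{0,1-\mathrm{OPT}\}$. On the discarded events the ratio is at most one. As $\rho$ is convex and decreasing,
$$\mathbb E\bigl[f(\mathcal S)/\mathrm{OPT}\bigr]\le1-c\rho(b)+b/H+3Hq+5\delta .$$
The left side is at least the approximation factor, and $\delta$ is arbitrary. ∎

### B.5 Proofs of Theorems III.2 and III.4

*Proof of Theorem III.2.* We may assume $p_\varepsilon>3$. Suppose that a protocol with factor $1-c\rho(p_\varepsilon)$ sends at most $(p_\varepsilon-3)\Lambda_{\mathcal G}(r)$ expected messages on every instance. Put
$$b=p_\varepsilon-\tfrac12,\qquad\zeta=c\bigl(\rho(b)-\rho(p_\varepsilon)\bigr),\qquad H=\lceil 3b/\zeta\rceil,\qquad L=\lfloor r^{1/H}\rfloor .$$
Choose $r_0$ so that every $r\ge r_0$ satisfies
$$3Hq\le\zeta/3\qquad\text{and}\qquad(p_\varepsilon-3)\,r/L^H+2\le b .$$
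Since $\zeta=\Theta(c/p_\varepsilon^2)$, some $r_0=\exp(\mathrm{poly}(1/\varepsilon))$ suffices.

*Placement.* Take centers $z_1,\dots,z_n$ attaining (3), so that $\Lambda_{\mathcal G}(r)=nr$. If $n=1$, choose an endpoint of a diameter. Each center then starts a shortest path of length $r$. Make the first $L^H$ vertices of the path from $z_i$ active, with $j_0=i$. These sets of vertices are disjoint.

Split each of them recursively into $L$ equal consecutive pieces. At the $k$th split, let $j_k$ increase away from the center if $k$ is odd, and toward the center if $k$ is even.

*Disjoint cuts.* Let $h(j)\le r-1$ be the distance of $j$ from its center. Let $E_j$ be the set of all links joining vertices at distances $h(j)$ and $h(j)+1$ from that center. For one center these sets are disjoint. A link shared by two centers would put them within distance $2r-1$, so all the $E_j$ are disjoint. Let $\mu_j$ count the messages crossing $E_j$, and let $\mu$ count all messages. Then $\sum_j\mu_j\le\mu$.

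*Depth costs messages.* Suppose that no decision exceeds its level, and that $l\ge2$ is reached at $j$. Some step in the $(l-1)$-block of $j$ then has level greater than $l-1$. Lemma B.2 gives steps $u_1\prec\dots\prec u_{l-1}$. By our numbering, their agents are alternately farther from the center than $j$ and closer to it than $j$.

The causal chain from each $u_i$ to $u_{i+1}$ therefore contains a message $t$ that crosses $E_j$ and satisfies $u_i\preceq t\prec u_{i+1}$. These $l-2$ messages are distinct, so $l\le\mu_j+2$. It follows that
$$\beta\le Z:=\frac{\mu}{nL^H}+2,\qquad\mathbb EZ\le b .$$
Lemma B.4 bounds the factor by $1-c\rho(b)+2\zeta/3<1-c\rho(p_\varepsilon)$, a contradiction. ∎

*Proof of Theorem III.4.* Let $b$ be the largest integer strictly below $p_\varepsilon$. Choose $H\ge b$, and then $L$, so that
$$b/H+3Hq<c\bigl(\rho(b)-\rho(p_\varepsilon)\bigr).$$

An agent that sends fewer than $p_\varepsilon-1$ messages has at most $b$ steps, including its decision. Suppose there are more than $N_0=b\,(L^H)^{2^b}$ such agents. Then at least $(L^H)^{2^b}$ of them have the same number $s\le b$ of steps.

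By the Erdős–Szekeres theorem [19], any sequence of $x^2$ distinct numbers has a monotone subsequence of length $x$. Applying it $s$ times gives a row of $L^H$ agents along which, for each $k\le s$, the position of the $k$th step in the pattern is monotone.

Make these agents active, with $n=1$, and split the row recursively into consecutive pieces. For $k\le s$, let $j_k$ increase in the direction in which the $k$th steps get later. Orient the other splits arbitrarily.

Suppose a step $t$ of $j$ has level greater than $s$. Take $u_1\prec\dots\prec u_s\prec u_{s+1}=t$ from Lemma B.2. We claim that $u_l$ is at least the $l$th step of its agent. This is clear for $l=1$. If it holds for some $l\le s$, our numbering puts $u_l$ after the $l$th step of every agent in the $l$-block of $j$. The agent of $u_{l+1}$ lies in that block, so the claim holds for $l+1$.

Thus $j$ has more than $s$ steps, which is false. All levels are therefore at most $b$, and Lemma B.4 applies with $Z=b$. It shows that the factor of the protocol is below $1-c\rho(p_\varepsilon)=1-c/e-\varepsilon$, a contradiction. ∎
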